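# The Sample Complexity of Stochastic Games with Minimally Bounded Action Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed costs and budgets make the players of a stochastic game act sparingly. We ask whether this makes the game easier or harder to learn, and we answer the question for Mguni's games of two-sided impulse control. Let $H$ be the effective horizon, $\kappa$ the minimal action cost and $m,n$ the two intervention budgets, and put
$$K=1+\min\{H,\ m+n,\ \min(m,n)+H/\kappa\}.$$
Up to logarithmic factors, Q-learning needs $KH^2(H+\kappa K)/\varepsilon^2$ samples per state-action pair in the worst case to find the action value within $\varepsilon$. The best estimator needs $H^2(H+\kappa K)/\varepsilon^2$. The lower bound for Q-learning holds for every deterministic step-size schedule.

Q-learning therefore loses a factor equal to the number of interventions. A cost *divides* its classical $H^4$ complexity by $1+\kappa$ when one player acts, and *multiplies* it by $1+\kappa$ when both do. With bounded budgets, and in particular in Dynkin games, Q-learning is minimax optimal.

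## 1 Introduction

A firm that reprices its goods or launches a campaign pays a fee that does not shrink with the size of the adjustment. Such a firm leaves the market alone most of the time and acts at a few chosen moments. Mguni (2024) modelled competition between two such agents as a zero-sum stochastic game (SG) in which every action has a minimal cost and each player may have a budget of actions. For unknown dynamics, that paper proposes Q-learning and studies its convergence, but gives no rate.

This raises a basic question: *do costs and budgets make a game easier or harder to learn?* The general theory does not say. Write $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. In Markov decision processes with at least two actions, Q-learning needs $\tilde\Theta(H^4/\varepsilon^2)$ samples per state-action pair (Li et al., 2024), while the best estimator needs $\tilde\Theta(H^3/\varepsilon^2)$ (Azar et al., 2013). These bounds do not distinguish an agent who acts once from one who acts at every step. A cost $\kappa$ enters only by enlarging the range of the rewards, which turns the upper bound $H^4$ into $(1+\kappa)^2H^4$.

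**Example: An Advertising Duopoly Observed at High Frequency.** Suppose that sales are recorded over short periods, so that $H$ is large, and normalise the profit per period to be of order one. Let a campaign cost a fixed share of a firm's present value, so that $\kappa$ is of order $H$. The general bound for Q-learning is then $H^6/\varepsilon^2$. Over all models with these parameters, we show that the true order is $H^3/\varepsilon^2$ if one firm advertises and $H^5/\varepsilon^2$ if both do. It returns to $H^3/\varepsilon^2$ as soon as either firm is limited to a fixed number of campaigns.

The reason is that a lone player can afford only about $H/\kappa$ actions. In a zero-sum game, each player's cost is the other's gain. Two players can therefore finance each other's actions indefinitely, and their payments add to the variance of the return.

We prove the following results.

**i)** The minimax sample complexity of the game is $\tilde\Theta\big(H^2(H+\kappa K)/\varepsilon^2\big)$ (Theorem 1).

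**ii)** Q-learning needs at most $K$ times as many samples, up to logarithms (Theorem 2). The proof compares the exponential moments of the iterates with a game in which interventions are slightly subsidised.

**iii)** The upper bound extends to data from a single trajectory (Theorem 3).

**iv)** No deterministic step-size schedule avoids the factor $K$ (Theorem 4).

All four results hold both when one player has priority and when the players move simultaneously.

## 2 Formulation

**The game.** The state space $\mathcal S$ is finite. In state $s$, Player 1 chooses $a\in\mathcal A(s)\cup\{0\}$ and Player 2 chooses $b\in\mathcal B(s)\cup\{0\}$. Here $0$ means doing nothing, and the finite sets $\mathcal A(s),\mathcal B(s)$ may be empty.

Under the *simultaneous rule*, the pair $(a,b)$ is executed. Under the *priority rule* of Mguni (2024), it is replaced by $(0,b)$ whenever $b\ne0$. We call the executed pair $d=(a,b)$ a *move*. It is an *intervention* if $d\neq(0,0)$, and $\iota(d)\in\{0,1\}$ indicates this.

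The next state has law $P(\cdot\mid s,d)$, and Player 2 pays Player 1
$$r(s,d)=R(s,d)-c(s,a)+c(s,b).$$
We assume that $|R|\le1$, that $c(s,0)=0$, and that all other costs lie in $[\kappa,2\kappa]$. We also assume that $H\ge8$ and $0\le\kappa\le H/8$. Nobody acts when $\kappa>2H$, so this covers every relevant order of magnitude.

**Budgets.** The players may execute at most $m$ and $n$ non-null actions respectively, where $m,n\in\{0,1,\dots,\infty\}$. A *position* $x=(s,y,z)$ records the state and the remaining budgets. An infinite budget stays infinite. An *entry* $e=(x,d)$ is a position together with a move available there. The set $\mathcal E$ of entries is finite, and $P_e$ denotes the law of the next position.

**The value.** For $q:\mathcal E\to\mathbb R$, let $\mathcal Vq(x)$ be the value of the one-shot game at $x$ in which the move $d$ pays $q(x,d)$. Under priority,
$$\mathcal Vq(x)=\min\Big\{\max_{a}q(x,(a,0)),\ \min_{b\ne0}q(x,(0,b))\Big\},\tag{1}$$
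where the maximum includes $a=0$. The operator $\mathcal V$ is monotone and commutes with adding constants. By Shapley (1953), the game has a value $\hat v$, both players have optimal stationary strategies, and the action value $\hat Q$ is the unique solution of
$$\hat Q(e)=r(e)+\gamma P_e\hat v,\qquad \hat v=\mathcal V\hat Q.$$
Either player can stay passive forever. Hence $\|\hat v\|\le H$ and $\|\hat Q\|\le H+2\kappa\le 5H/4$, where $\|\cdot\|$ is the maximum norm.

**Definition 1.** Fix $H,\kappa,m,n$ and one of the two rules, and let $\mathfrak G$ be the class of all games with these parameters. With the convention $H/0=\infty$, its *intervention number* and *variance scale* are
$$K=1+\min\{H,\ m+n,\ \min(m,n)+H/\kappa\},\qquad \Sigma^2=H(H+\kappa K).$$

**Samples.** The learner knows $r$ but not $P$. One *round* supplies one draw from $P(\cdot\mid s,d)$ for each pair $(s,d)$, and all draws are independent. We count the rounds needed to estimate $\hat Q$.

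## 3 Counting Interventions and the Minimax Rate

This section gives the benchmark for Q-learning and the deterministic facts behind all our upper bounds. Its proofs are in the Appendix.

**Notation.** The symbols $C$ and $c_0$ denote positive absolute constants. For $\delta\in(0,1)$, put $L=\log(2H|\mathcal E|/\delta)$.

**Theorem 1.** *Suppose that $T\ge1$ rounds are observed.*

*(i) For every game in $\mathfrak G$, the action value $\tilde Q$ of the game with the empirical transition kernel satisfies $\|\tilde Q-\hat Q\|\le C\sqrt{H\Sigma^2L/T}$ with probability at least $1-\delta$.*

*(ii) Every estimator of $\hat Q$ has expected error at least $c_0\min\{H,\sqrt{H\Sigma^2/T}\}$ on some game in $\mathfrak G$.*

Beyond the facts in Section 2, the upper bounds use only the following property of $\mathcal V$.

**Lemma 1.** *For every $q$ and $x$ there are distributions $\pi_0,\dots,\pi_k$ on the entries at $x$, with $k\le|\mathcal E|$ and with $\pi_1,\dots,\pi_k$ supported on interventions, such that*
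$$\mathcal Vq'(x)\le\max_j\pi_jq'\quad\text{for all }q',\ \text{with equality at }q'=q.$$
*The same holds, for other distributions, with $\mathcal Vq'(x)\ge\min_j\pi_jq'$.*

We may therefore exchange the players and negate the rewards in any argument below, and so it suffices to bound errors from above.

The next result explains $K$. Let $v^\sigma$ and $Q^\sigma$ be the value and action value of the *subsidised game*, whose reward is $r+\sigma\iota$.

**Proposition 1.** *Let $0\le\sigma\le H/(8K)$.*

*(i) Let a pair of strategies have expected payoff $W$ and expected discounted number of interventions $N$. If $W\le H$ and $W+\sigma N\ge-H$, then $N\le6(K-1)$.*

*(ii) $\hat Q\le Q^\sigma\le\hat Q+6K\sigma$.*

A logarithmic transform of the subsidised value nearly solves a risk-sensitive Bellman inequality. For $\beta>0$, write
$$\rho_e(w)=\beta^{-1}\log P_e\exp(\beta w).$$

**Proposition 2.** *Let $0\le u\le H/(32K)$ and $0<\beta\le H/(256\Sigma^2)$. There are functions $q$ on entries and $w$ on positions, with $\|w\|\le3H$, such that*
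$$r(e)+\gamma\rho_e(w)\le q(e)+16\beta H\quad\text{for all }e,\tag{2}$$
$$\mathcal V(q+u\iota)\le w,\tag{3}$$
$$q\ge\hat Q-u-4\beta H^2,\qquad q+16\beta H^2\le\hat Q+12Ku+96\beta\Sigma^2.\tag{4}$$

Proposition 1 also turns an estimate of $\hat Q$ into a rule for when to act. The usual bound for greedy play amplifies the estimation error by $H$. Acting slightly early amplifies it only by $K$.

**Corollary 1.** *Under priority, suppose that $\|Q-\hat Q\|\le\varepsilon\le H/(32K)$. At position $x$, let $a$ and $b$ be the players' best available non-null actions according to $Q$, if any. Let*

- *Player 1 play $a$ if $Q(x,(a,0))\ge Q(x,(0,0))-2\varepsilon$, and wait otherwise;*
- *Player 2 play $b$ if $Q(x,(0,b))\le\max_{a'}Q(x,(a',0))+2\varepsilon$, and wait otherwise.*

*Each of these strategies guarantees $\hat v$ up to $24K\varepsilon$.*

## 4 Q-Learning in Unknown Games

We study the following algorithm. Budgets do not affect the law of the next state, so one sample serves all budget levels.

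> **Algorithm 1.** Set $Q_0=0$. In round $t$, for each entry $e$, let $x'_t(e)$ be the next position determined by that round's sample, and put
> $$Q_t(e)=(1-\eta_t)Q_{t-1}(e)+\eta_t\big[r(e)+\gamma\,\mathcal VQ_{t-1}(x'_t(e))\big].$$

Under the simultaneous rule this is the minimax Q-learning of Littman (1994). Under priority it is Q-learning for the Bellman operator of Mguni (2024). The update displayed in Theorem 3 of that paper places the sample inside the maximum and uses $P$ in its intervention operators. We use the standard arrangement because $P$ is unknown and expectation does not commute with a maximum.

**Theorem 2.** *Let $T\ge2$ and $\eta_t=\eta=\min\{1,H\log T/T\}$. For every game in $\mathfrak G$, with probability at least $1-\delta$,*
$$\|Q_T-\hat Q\|\le C\sqrt{\frac{KH\Sigma^2L\log T}{T}}.$$

The step size does not depend on $\kappa$, $m$ or $n$, so the algorithm adapts to them without tuning.

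To prove the theorem, we track the quantity
$$\Lambda(X)=\theta^{-1}\log\mathbb E\exp(\theta X),\qquad\theta>0.$$
It is monotone, commutes with adding constants, and is convex by Hölder's inequality. The next lemma shows that the subsidy $u$ pays for the bias of the maximum.

**Lemma 2.** *Let $q,w$ satisfy (3), and let $\theta u=L$. If a random table $Q$ satisfies $\Lambda(Q(e))\le q(e)+\Delta$ for all $e$, then for all $x$,*
$$\Lambda(\mathcal VQ(x))\le w(x)+\Delta+1/(\theta H).$$

*Proof.* Apply Lemma 1 to $q+u\iota$. By (3), $\pi_0q\le w(x)$ and $\pi_jq\le w(x)-u$ for $j\ge1$. By convexity, $\Lambda(\pi_jQ)\le\pi_jq+\Delta$. Hence
$$\mathbb E\exp(\theta\mathcal VQ(x))\le\sum_j\mathbb E\exp(\theta\pi_jQ)\le\exp\big(\theta(w(x)+\Delta)\big)\big(1+|\mathcal E|\exp(-L)\big).$$
The last factor is at most $1+1/H$. ∎

*Proof of Theorem 2.* By induction on $t$, the iterates satisfy
$$Q_t(x,(a,0))\le H,\quad Q_t(x,(0,b))\ge-H,\quad \|\mathcal VQ_t\|\le H,\quad\|Q_t\|\le5H/4.$$
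Set
$$\varepsilon_0=\sqrt{K\Sigma^2L\eta},\qquad u=\varepsilon_0/K,\qquad\beta=\varepsilon_0/\Sigma^2,\qquad\theta=L/u,\tag{5}$$
so that $\theta\eta=\beta$. If $\varepsilon_0>H/256$, the theorem follows from the bound on $\|Q_t\|$. Otherwise $\eta=H\log T/T$, and Proposition 2 supplies $q$ and $w$.

Suppose that $\Lambda(Q_{t-1}(e))\le q(e)+\Delta_{t-1}$ for all $e$. The sample $x'_t(e)$ is independent of $Q_{t-1}$. Given $x'_t(e)=x'$, convexity and Lemma 2 bound the conditional value of $\Lambda(Q_t(e))$ by
$$(1-\eta)\big(q(e)+\Delta_{t-1}\big)+\eta\Big(r(e)+\gamma w(x')+\gamma\Delta_{t-1}+\frac1{\theta H}\Big).$$
Averaging the exponential over $x'$ replaces the term $\eta\gamma w(x')$ by $\theta^{-1}\log P_e\exp(\beta\gamma w)$. By Jensen's inequality this is at most $\eta\gamma\rho_e(w)$. It follows from (2) that $\Lambda(Q_t(e))\le q(e)+\Delta_t$, where
$$\Delta_t=\Big(1-\frac\eta H\Big)\Delta_{t-1}+\eta\Big(16\beta H+\frac1{\theta H}\Big).$$

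By (4) we may start from $\Delta_0=2H$. Since $1/\theta\le u$, we obtain $\Delta_T\le2H/T+16\beta H^2+u$. By Markov's inequality, $Q_T(e)\le q(e)+\Delta_T+u$ except with probability $\exp(-L)$. A union bound and (4) give, with probability at least $1-\delta/2$,
$$Q_T-\hat Q\le14Ku+96\beta\Sigma^2+2H/T\le112\,\varepsilon_0.$$
Exchanging the players gives the bound from below. ∎

### 4.1 Learning from a Single Trajectory

Now suppose that the data are a trajectory $s_0,d_0,s_1,\dots$ of a stationary behaviour policy $\pi(d\mid s)>0$, which is not subject to the budgets. We assume that the chain of states is irreducible and starts from its stationary law $\mu$. Each transition updates the entries of the visited pair $(s,d)$ as in Algorithm 1.

Let $\mu_{\min}=\min_{s,d}\mu(s)\pi(d\mid s)$. Let $t_{\rm hit}$ be the largest expected time to visit a given pair from a given state.

**Theorem 3.** *Let $0<\varepsilon\le K$, $\eta=\varepsilon^2/(10^6K\Sigma^2L)$ and $I=\lceil2H\log(4H/\varepsilon)\rceil$. If*
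$$T\ge CI\Big(\frac1{\eta\mu_{\min}}+t_{\rm hit}\Big)\log\frac{2I|\mathcal E|}{\delta},$$
*then $\|Q_T-\hat Q\|\le\varepsilon$ with probability at least $1-2\delta$. Thus $\tilde O\big(KH\Sigma^2/(\mu_{\min}\varepsilon^2)+Ht_{\rm hit}\big)$ transitions suffice.*

*Proof.* Use the parameters (5), so that $\varepsilon_0=\varepsilon/1000$, and take $q,w$ from Proposition 2. We first study the run $Q'_t$ that starts from $\hat Q$ and uses the same data.

For an entry $e$, define a tilted chain by multiplying the transition probabilities of its pair $(s,d)$ by
$$\exp(\beta\gamma w(x'))\big/P_e\exp(\beta\gamma w).\tag{6}$$
Let $\mu^e$ be the stationary law of this chain. The tilt changes one row of the state transition matrix, by factors between $\exp(-6\beta H)$ and $\exp(6\beta H)$.

The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that the stationary mass of $s$ is proportional to the sum, over spanning trees directed towards $s$, of the product of their transition probabilities. Each tree uses the changed row at most once. Therefore
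$$\chi_e(s):=\theta^{-1}\log\frac{\mu^e(s)}{\mu(s)}\quad\text{satisfies}\quad|\chi_e(s)|\le\chi:=12\eta H.$$

Put $\Delta=16\beta H^2+u+2H\chi$. We claim that for all $t,e,s$,
$$\mathbb E\Big[\exp\big(\theta(Q'_t(e)-q(e)-\Delta)\big)\,\mathbf 1\{s_t=s\}\Big]\le\mu^e(s).\tag{7}$$
At $t=0$ this holds because (4) gives $\hat Q-q-\Delta\le-\chi$.

Assume (7) at time $t$, and condition on $s_t=s$. Then $\Lambda(Q'_t(e))\le q(e)+\Delta+\chi_e(s)$ for all $e$, so Lemma 2 applies with $\Delta+\chi$. The next transition is conditionally independent of $Q'_t$. If it does not update $e$, the bound for $e$ is unchanged. If it updates $e$ with next position $x'$, convexity shows that the bound increases by at most
$$\eta\Big(r(e)+\gamma w(x')-q(e)-\frac\Delta H+2\chi+\frac1{\theta H}\Big)\le\eta\gamma\big(w(x')-\rho_e(w)\big),$$
where we used (2). By Jensen's inequality, the exponential of $\theta$ times the right side is at most the factor (6). Summing over transitions bounds the left side of (7) at time $t+1$ by the image of $\mu^e$ under the tilted chain. That image is $\mu^e$, which proves the claim.

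Now sum (7) over $s$ and apply Markov's inequality as in Theorem 2. Since $\eta H^2\le\varepsilon_0^2/K\le\varepsilon_0$, we obtain, with probability at least $1-\delta$,
$$\|Q'_T-\hat Q\|\le110\,\varepsilon_0+24\eta H^2\le\varepsilon/2.$$

It remains to compare the two runs. Their distance $\|Q_t-Q'_t\|$ starts at most at $5H/4$ and never increases. Over a window in which every pair is visited at least $1/\eta$ times, it is multiplied by at most
$$\gamma+(1-\gamma)(1-\eta)^{1/\eta}\le1-1/(2H).$$
The mean return time to a pair is at most $1/\mu_{\min}$. From any state, the required visits to a given pair therefore take expected time at most $t_{\rm hit}+1/(\eta\mu_{\min})$. Markov's inequality and the Markov property give an exponential tail on this scale.

Split the trajectory into $I$ windows of length $\lfloor T/I\rfloor$. By a union bound, all of them contain the required visits with probability at least $1-\delta$. In that case $\|Q_T-Q'_T\|\le\varepsilon/2$. ∎

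## 5 A Lower Bound for All Step Sizes

We return to sampling in rounds and show that the factor $K$ is necessary.

**Theorem 4.** *For every $T\ge1$ and all $\eta_1,\dots,\eta_T\in[0,1]$, there is a game in $\mathfrak G$, with $O(H)$ states and at most two non-null actions per state, on which Algorithm 1 satisfies*
$$\mathbb E\|Q_T-\hat Q\|\ge c_0\min\Big\{H,\sqrt{KH\Sigma^2/T}\Big\}.$$

We begin with three reductions.

- If $K<32$, the claim follows from Theorem 1(ii), whose proof uses games of the stated size. So assume that $K\ge32$.
- At an absorbing state with reward $1$, the error is $H\Pi$, where $\Pi=\prod_t(1-\eta_t/H)$. If $\sum_t\eta_t\le4H$, then $\Pi\ge\exp(-8)$ and we are done. So assume that $\sum_t\eta_t>4H$.
- In each state of our games, at most one player has non-null actions. The two rules then agree, and by symmetry we may assume that $m\ge n$.

Put $D=\lfloor H\rfloor$ and $M=\lceil8T/D\rceil$. Then $\gamma^D\ge1/4$, and $M\le10T/H$ because $T>4H$. Define
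$$\omega_{t,i}=\eta_i\prod_{j=i+1}^t(1-\eta_j)\quad(1\le i\le t),\qquad\phi(t)=\sum_{i>t-M}\omega_{t,i}.$$
Thus $\phi(t)$ is the weight that iterate $t$ gives to its latest $M$ updates.

Consider a backward clock with $t_0=T$. From $t_k=t$ it moves to $t_{k+1}=i-1$ with probability $\omega_{t,i}$, and it dies with the remaining probability. Set $\phi(t_k)=0$ after death. Call $k\in\{0,\dots,D-1\}$ *good* if $\mathbb E\phi(t_k)\ge1/2$.

**Lemma 3.** *At least $D/2$ indices are good.*

*Proof.* Mark each round $i$ independently with probability $\eta_i$. The clock is realised by letting $t_1+1>t_2+1>\cdots$ be the marked rounds. The number of marks has mean greater than $4H$ and variance at most its mean. By Chebyshev's inequality, it is less than $D$ with probability at most $4/(9H)\le1/8$.

The jumps $t_k-t_{k+1}$ sum to at most $T$, so at most $D/8$ of them exceed $M$. Moreover, $\mathbb E\phi(t_k)$ is the probability that jump $k$ exists and is at most $M$. Hence $\sum_{k<D}(1-\mathbb E\phi(t_k))\le D/4$, which proves the lemma. ∎

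**Lemma 4.** *Let $\ell\ge1$. Let $f_1,f_2,\dots$ be independent, equal to $1$ and to $-1$ with probability $1/(2\ell)$ each, and equal to $0$ otherwise. Then*
$$\mathbb E\Big|\sum_i\omega_{t,i}f_i\Big|\ge\frac{\phi(t)}2\min\Big\{\frac1\ell,\frac1{\sqrt{\ell M}}\Big\}.$$

*Proof.* By Jensen's inequality, we may drop the terms with $i\le t-M$. Pad the remaining weights with zeros to length $M$, and average over their cyclic permutations. This bounds the left side below by $\phi(t)\,\mathbb E|F|/M$, where $F=f_1+\dots+f_M$.

With $\lambda=M/\ell$, we have $\mathbb EF^2=\lambda$ and $\mathbb EF^4\le\lambda+3\lambda^2$. Hölder's inequality gives
$$\mathbb E|F|\ge(\mathbb EF^2)^{3/2}(\mathbb EF^4)^{-1/2}\ge\tfrac12\min\{\lambda,\sqrt\lambda\}.\qquad∎$$

**The game.** We say that a player *must pay* at a state if the following holds. Only that player has non-null actions there, and each costs $\kappa$ and continues the game. Doing nothing is a *default*. A default yields that player's worst running reward and leads to an absorbing state with the same reward. It is therefore worth $-H$ if Player 1 defaults and $H$ if Player 2 does.

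The other states are pairs $(k,f)$, with a stage $0\le k\le D$ and a flag $f\in\{-1,0,1\}$. Stage $D$ is absorbing. At earlier stages, every continuing move has running reward zero and increases $k$ by one. The flag is preserved unless stated otherwise. There are four kinds of stage.

- *Idle.* Nobody has non-null actions.
- *Choice.* Player 1 must pay. A safe action keeps the flag. If $f=0$, there is also a risky action, which draws a new flag from the law in Lemma 4.
- *Refund.* Player 2 must pay, using a single action.
- *Settlement.* Player 2 must pay if $f=1$, and Player 1 must pay if $f=-1$, using a single action. The state with $f=0$ is idle.

We place $J$ consecutive blocks on good stages and leave all other stages idle.

- If $\kappa K<4H$, take $J=1$ and $\ell=\lfloor K/32\rfloor$. The block consists of $\ell$ choice stages. State $(D,f)$ has running reward $f/8$.
- If $\kappa K\ge4H$, take $\ell=\lfloor H/(8\kappa)\rfloor$ and $J=\lfloor K/(16\ell)\rfloor$. Each block has $\ell$ choice stages, then $\ell$ refund stages, then $\ell$ settlement stages. Its last stage resets the flag to $0$. Stage $D$ has reward zero.

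At most $3K/16\le D/2$ good stages are needed, and Lemma 3 supplies them. In both cases,
$$\kappa\ell\le H/8,\qquad J\ell\ge K/64,\qquad H^2J\ge\Sigma^2/5.\tag{8}$$

*Proof of Theorem 4.* **Step 1: the budgets never bind.** In the first case, only Player 1 acts, at most $\ell\le(K-1)/2\le m$ times. In the second case, each player acts at most $2J\ell\le K/8$ times on any path, while $n\ge K-1-H/\kappa\ge K/2$.

The positions whose budgets suffice for every remaining path are closed under transitions. On these positions, $\hat Q$ agrees with the action value of the game without budgets. By induction on $t$, so do the iterates. We may therefore ignore the budgets.

**Step 2: the value.** If nobody defaults, the expected payoff from $(k,f)$ has the form $v_k+f\alpha_k$, whichever actions Player 1 uses. The term $v_k$ is the discounted sum of the choice and refund payments. All undiscounted partial sums of these payments lie in $[-\kappa\ell,\kappa\ell]$, so $|v_k|\le H/8$.

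The term $f\alpha_k$ comes from the terminal reward or from the next settlement. It satisfies $0\le\alpha_k\le H/8$, and $\gamma\alpha_{k+1}\ge\gamma^DH/16\ge H/64$ when $k$ is a choice stage.

These payoffs lie in $[-H/4,H/4]$, so defaulting is strictly worse than paying. Hence $\hat v(k,f)=v_k+f\alpha_k$, and every continuing move is optimal.

**Step 3: the initial condition.** Let $Q'_t$ be the run from $\hat Q$ with the same samples. Since $\|\hat Q\|=H$, we have $\|Q_T-Q'_T\|\le H\Pi$. The absorbing default states give $H\Pi\le\|Q_T-\hat Q\|$. Therefore
$$\|Q_T-\hat Q\|\ge\tfrac12\|Q'_T-\hat Q\|.\tag{9}$$

Put $Y_t=\mathcal VQ'_t-\hat v$. Unrolling the update gives
$$Q'_t(e)-\hat Q(e)=\gamma\sum_i\omega_{t,i}\big[Y_{i-1}(x'_i(e))+\hat v(x'_i(e))-P_e\hat v\big].\tag{10}$$
Defaults and absorbing states carry no error. For every continuing entry $e$ at $(k,f)$, it follows that
$$Y_t(k,f)\ge\min\{H/2,\ Q'_t(e)-\hat Q(e)\}.\tag{11}$$
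Every non-absorbing state has a deterministic continuing move. Backward induction on $k$ therefore gives $Y_t\ge0$.

**Step 4: the gain at a choice stage.** For $j\in\{0,1\}$, define
$$U_t(k,j)=\min\Big\{1,\ \min_{|f|=j}2Y_t(k,f)/H\Big\}\in[0,1].$$
Suppose that a deterministic move takes the absolute flag $j$ to $j'$. Then (10) and (11) give
$$U_t(k,j)\ge\gamma\sum_i\omega_{t,i}U_{i-1}(k+1,j').\tag{12}$$

Now let $k$ be a choice stage, and let $f_i$ be the flag sampled for its risky action in round $i$. These flags are independent of the errors at later stages. Set
$$X'=\gamma\sum_i\omega_{t,i}U_{i-1}(k+1,0),\qquad X=\gamma\sum_i\omega_{t,i}U_{i-1}(k+1,|f_i|),$$
$$\zeta=\frac{2\gamma\alpha_{k+1}}H\sum_i\omega_{t,i}f_i.$$
The two actions give $U_t(k,0)\ge\max\{X',\min(1,X+\zeta)\}$.

Negating all the $f_i$ preserves their law, leaves $X$ and $X'$ unchanged, and negates $\zeta$. In each such pair of outcomes, use the risky action for the one with $\zeta\ge0$ and the safe action for the other. Since $X$ and $|\zeta|$ lie in $[0,1]$, this yields
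$$\mathbb EU_t(k,0)\ge\tfrac12\mathbb EX'+\tfrac12\mathbb E\big[X+(1-X)|\zeta|\big].\tag{13}$$
By Lemma 4 and Step 2,
$$\mathbb E|\zeta|\ge g\,\phi(t),\qquad\text{where }g=\frac1{64}\min\Big\{\frac1{J\ell},\frac1{\sqrt{\ell M}}\Big\}.$$

**Step 5: adding the gains.** Define deterministic numbers by $\underline U_t(D,j)=0$ and
$$\underline U_t(k,j)=\frac g4\,\phi(t)\,\mathbf 1\{k\text{ is a choice stage},\ j=0\}+\gamma\sum_i\omega_{t,i}\,\mathbb E\,\underline U_{i-1}(k+1,j').$$
At a choice stage with $j=0$, the variable $j'$ equals $1$ with probability $1/(2\ell)$ and $0$ otherwise. Elsewhere it is as in (12). There are $J\ell$ choice stages, so $\underline U\le J\ell g/4\le1/2$.

We claim that $\mathbb EU\ge\underline U$, by backward induction on $k$. Inequality (12) handles every case except a choice stage with $j=0$. In that case, let $\underline X$ and $\underline X'$ be $X$ and $X'$ with $U$ replaced by $\underline U$. Given the $f_i$, the conditional mean of $X$ is at least $\underline X$, and $\underline X\le1/2$. The bracket in (13) is affine and increasing in $X$. Hence
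$$\mathbb EU_t(k,0)\ge\tfrac12\underline X'+\tfrac12\mathbb E\underline X+\tfrac14\mathbb E|\zeta|\ge\underline U_t(k,0),$$
which proves the claim.

Finally, unroll the recursion for $\underline U_T(0,0)$. Its time index follows the backward clock. Its flag evolves independently and is zero at each choice stage with probability at least $1/2$. All choice stages are good and $\gamma^k\ge1/4$, so
$$\mathbb E\|Q'_T-\hat Q\|\ge\frac H2\,\underline U_T(0,0)\ge\frac{HgJ\ell}{128}=2^{-13}\min\Big\{H,\sqrt{H^2J^2\ell/M}\Big\}.$$
The theorem follows from (8), (9) and $M\le10T/H$. ∎

## 6 Discussion on Subcases

Errors never exceed $5H/2$, so taking $\delta=1/T$ turns Theorems 1(i) and 2 into bounds in expectation. They then match the lower bounds, up to logarithms, for every accuracy $\varepsilon\le c_0H$. The table gives $\varepsilon^2$ times the worst-case number of rounds.

| Setting | Order of $K$ | Q-learning | Best estimator |
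|---|---|---|---|
| Free actions, no budgets | $H$ | $H^4$ | $H^3$ |
| One player, cost $\kappa$, no budget | $H/(1+\kappa)$ | $H^4/(1+\kappa)$ | $H^3$ |
| Two players, cost $\kappa$, no budgets | $H$ | $(1+\kappa)H^4$ | $(1+\kappa)H^3$ |
| Free actions, $m+n\le H$ | $1+m+n$ | $(1+m+n)H^3$ | $H^3$ |
| Bounded budgets, any $\kappa$ | $1$ | $H^3$ | $H^3$ |

**Games of Impulse Control and Stopping.** Here $m=\infty$ and $n=1$. The stopper cannot keep refunding the controller's costs, so the one-player rate $H^4/(1+\kappa)$ applies. It continues to apply for every $n\le H/(1+\kappa)$.

**Dynkin Games and Optimal Stopping.** A stopping payoff bounded by $H$ can be represented by a move to an absorbing state with constant reward. These problems therefore have $m,n\le1$ and $K\le3$. Q-learning is minimax optimal for them up to logarithms, although its update contains a maximum.

**Impulse Control.** Here $m=\infty$ and $n=0$. The cost leaves the minimax rate unchanged but progressively removes the inefficiency of Q-learning. Our bound is smaller by a factor $(1+\kappa)^3$ than the one obtained by rescaling the rewards.

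## 7 Related Work

The model is due to Mguni (2024), and its one-player version to Mguni et al. (2022). The convergence statements in those papers are asymptotic, and our proofs do not use them. Tsitsiklis and Van Roy (1999) studied Q-learning for optimal stopping with linear function approximation. Using one sample at all budget levels is the counterfactual updating familiar from reward machines (Toro Icarte et al., 2022).

The closest work is Li et al. (2024); see also the account in Chen et al. (2026). Improving the $H^5$ bound of Wainwright (2019), they obtain the rate $H^3$ for one action and $H^4$ for at least two, when $\varepsilon\le1$. Their lower bound uses a four-state example and covers constant and rescaled linear step sizes. Our results contain these two rates as the cases $K=1$ and $K\asymp H$ with $\kappa=0$, and determine the rate for all the costs and budgets of Section 2. The use of tied actions to force overestimation comes from their example, and the phenomenon goes back to Thrun and Schwartz (1993). Our example has $O(H)$ states and depends on the schedule.

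For a single trajectory, Peng (2026) obtains $\tilde O(H^4/(\mu_{\min}\varepsilon^2))$ plus a hitting time. Theorem 3 refines the leading term according to the costs and budgets, but its additive term has an extra factor $H$.

For games with rewards of order one, the rate $H^3$ is attained by variance reduction (Sidford et al., 2020) and by model-based methods (Zhang et al., 2020). Lee (2023) gives a finite-time analysis of minimax Q-learning. The lower bound in Theorem 1 adapts the two-point construction of Azar et al. (2013), and Proposition 2 takes the place of their total-variance lemma.

The risk-sensitive Bellman operator is due to Howard and Matheson (1972). Chen et al. (2025) use exponential moments of a smoothed norm to analyse contractive stochastic approximation. We bound these moments entry by entry, which lets us charge the bias of the maximum to interventions alone. The perturbation estimate for $\mu^e$ is of the kind studied by O'Cinneide (1993).

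## 8 Conclusion

We determined, up to logarithms, how action costs and budgets affect the number of samples needed to learn the action value of a zero-sum SG. Q-learning exceeds the minimax sample complexity by the intervention number $K$. A cost reduces $K$ against an opponent with a small budget. Between two unconstrained players, it leaves $K$ of order $H$ and increases the variance.

Two questions remain. Our lower bounds concern sampling in rounds, and we have not proved their analogues for a single trajectory. We also do not know whether Q-learning can produce approximate saddle points without the further factor $K$ in Corollary 1.

## Appendix

### Proof of Lemma 1

Under the simultaneous rule, let $\nu$ be an optimal mixed action of Player 2 for $q$. Take the distributions $\delta_a\otimes\nu$, with $\pi_0$ corresponding to $a=0$. The second statement is symmetric.

Under priority, use (1). If the outer minimum for $q$ is attained at some $b\ne0$, take only $\pi_0=\delta_{(0,b)}$. Otherwise take $\pi_0=\delta_{(0,0)}$ and the point masses at $(a,0)$ for $a\ne0$.

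For the second statement under priority, let $a^*$ maximise $q(x,(a,0))$. Take $\pi_0=\delta_{(a^*,0)}$ and the point masses at $(0,b)$ for $b\ne0$. ∎

### Proof of Proposition 1

(i) We always have $N\le\min\{H,m+n\}$. So assume that $K-1=\min(m,n)+H/\kappa$, which implies $\sigma\le\kappa/2$. Let $N_i$ be the expected discounted number of non-null actions executed by Player $i$, so that $N\le N_1+N_2$. The hypotheses give
$$-H\le W+\sigma N\le H-\tfrac12\kappa N_1+\tfrac52\kappa N_2,$$
$$H\ge W\ge-H-2\kappa N_1+\kappa N_2.$$
Thus $N_1\le4H/\kappa+5N_2$ and $N_2\le2H/\kappa+2N_1$. It follows that
$$N\le4H/\kappa+6\min(N_1,N_2)\le6(K-1).$$

(ii) Clearly $v^\sigma\ge\hat v$. Let Player 1 play optimally for the subsidised game and Player 2 for the original game. Then $W\le\hat v\le H$ and $W+\sigma N\ge v^\sigma\ge-H$. By (i), $v^\sigma-\hat v\le\sigma N\le6(K-1)\sigma$. Finally, $Q^\sigma(e)-\hat Q(e)=\sigma\iota(e)+\gamma P_e(v^\sigma-\hat v)$. ∎

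### Proof of Proposition 2

Take $\sigma=2u+16\beta H\kappa$. The hypotheses give $K\sigma\le H/8$ and $\beta H\le1/256$. By Proposition 1, $\|Q^\sigma\|$ and $\|v^\sigma\|$ are at most $2H$.

On $[-2H,2H]$, define
$$\psi(\xi)=\beta^{-1}\log(1+\beta\xi),\qquad h(\xi)=\xi-\psi(\xi).$$
The function $\psi$ is increasing and concave. Moreover, $0\le h\le4\beta H^2$ and $|h'|\le4\beta H$. Put
$$w=\psi(v^\sigma),\qquad q=\psi(Q^\sigma)-u\iota.$$
The bound on $\|w\|$ and the inequalities (4) follow from Proposition 1(ii) and the bounds on $h$.

For (3), apply Lemma 1 to $Q^\sigma$. By concavity and monotonicity of $\psi$,
$$\mathcal V(q+u\iota)(x)\le\max_j\pi_j\psi(Q^\sigma)\le\psi\big(\max_j\pi_jQ^\sigma\big)=w(x).$$

For (2), fix $e$. Put $\xi=P_ev^\sigma$ and $Z=Q^\sigma(e)=r+\sigma\iota+\gamma\xi$. Since $\exp(\beta w)=1+\beta v^\sigma$, we have $\rho_e(w)=\psi(\xi)$. Also $|Z-\xi|\le3+(2\kappa+\sigma)\iota$. Therefore
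$$\begin{aligned}r+\gamma\rho_e(w)&=\psi(Z)-\sigma\iota+h(Z)-h(\xi)+h(\xi)/H\\&\le\psi(Z)+16\beta H-\big(\sigma-4\beta H(2\kappa+\sigma)\big)\iota\\&\le\psi(Z)+16\beta H-u\iota.\qquad∎\end{aligned}$$

### Proof of Theorem 1

**(i)** Put $\varepsilon_1=\sqrt{H\Sigma^2L/T}$. Both action values are bounded by $5H/4$, so we may assume that $\varepsilon_1\le H/256$. Apply Proposition 2 with $u=0$ and $\beta=\varepsilon_1/\Sigma^2$.

Let $\tilde P$ be the empirical kernel. By Chernoff's bound, with probability at least $1-\delta/2$,
$$\tilde P_ew\le\rho_e(w)+L/(\beta T)\quad\text{for all }e.$$
Put $\Delta=16\beta H^2+HL/(\beta T)$. On this event, (2) and (3) give
$$r+\gamma\tilde P\,\mathcal V(q+\Delta)\le q+\Delta.$$
Iterating the monotone empirical Bellman operator yields $\tilde Q\le q+\Delta$. By (4), this is at most $\hat Q+97\varepsilon_1$. Exchanging the players completes the proof.

**(ii)** We use a state $o$ with no non-null actions and reward zero. It moves to states $+$ and $-$ with probabilities $p(1+\tau)/2$ and $p(1-\tau)/2$, and otherwise stays put. All other transitions are deterministic. Write $J=pH$, and let $V(\tau)$ be the value at $(o,m,n)$. We will arrange that
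$$J\ge2,\qquad H^2J\ge\Sigma^2/251,\qquad V(1/J)-V(-1/J)\ge H/50.\tag{14}$$

*Case $\kappa K<250H$.* Take $p=2/H$, and make $\pm$ absorbing with rewards $\pm1$. Then $V(\tau)=2\gamma\tau H/(1+2\gamma)$, and (14) holds.

*Case $\kappa K\ge250H$.* Here $\kappa\ge1$ and $\min(m,n)\ge K-1-H/\kappa\ge K/2$. Take
$$\ell=\lfloor H/(8\kappa)\rfloor,\qquad p=K/(1000\,\ell H).$$
Then $J\ge\kappa K/(125H)$, which gives the first two parts of (14).

From $+$, the game passes through $\ell$ states at which Player 2 must pay, in the sense of Section 5, and then returns to $o$. From $-$, the same happens with Player 1. The discounted sum of these payments is $\alpha=\kappa\sum_{j<\ell}\gamma^j$, which lies in $[H/20,H/8]$.

Let $\tau=1/J$. Without budgets, and with all payments made, the payoff at $o$ is
$$\frac{\gamma p\tau\alpha}{1-\gamma+\gamma p(1-\gamma^\ell)}\in[H/50,\ H/8],$$
since the denominator lies in $[1/H,2/H]$. The payoffs at all non-absorbing states then lie in $[-H/4,H/4]$, so paying is optimal for both players.

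With budgets, let Player 1 pay for as long as possible. Let $\vartheta$ be the time at which payment number $m+1$ falls due, with $\vartheta=\infty$ if it never does. Until then, the accumulated payoff plus the discounted unbudgeted value is a submartingale. The strategy therefore guarantees at least $H/50-\frac54H\,\mathbb E\gamma^\vartheta$.

The expected discounted number of payments falling due is at most $\ell pH=K/1000$. Hence $\mathbb E\gamma^\vartheta\le K/(1000(m+1))\le1/500$, and $V(1/J)\ge H/100$. The same argument for Player 2 gives $V(-1/J)\le-H/100$. This proves (14).

*Testing.* Divide $[-1/J,1/J]$ into $I=\lceil8\sqrt{pT}/J\rceil$ equal intervals. By (14), the endpoints $\tau,\tau'$ of one of them satisfy
$$|V(\tau)-V(\tau')|\ge H/(50I).$$
The relative entropy of one round under these two parameters is at most the $\chi^2$ divergence, which is at most $2p(\tau-\tau')^2\le1/(8T)$. By Pinsker's inequality, the two laws of the data are within $1/4$ in total variation.

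Every estimator of $V$ therefore has expected error at least $\frac38\cdot H/(50I)$ under one of the two parameters. By (14), this is at least $c_0\min\{H,\sqrt{H\Sigma^2/T}\}$. Since $V$ is an entry of $\hat Q$, the result follows. ∎

### Proof of Corollary 1

If Player 1's rule says to wait, then $a=0$ maximises $\hat Q(x,(a,0))$. If it says to act, the chosen action is within $4\varepsilon$ of that maximum. By (1), whatever Player 2 does, the executed move satisfies
$$\hat Q(x,d)+4\varepsilon\iota(d)\ge\hat v(x).$$
Summing along the play gives $W+4\varepsilon N\ge\hat v\ge-H$. Against a best response we also have $W\le\hat v\le H$. Proposition 1(i) with $\sigma=4\varepsilon$ gives $N\le6K$, so $W\ge\hat v-24K\varepsilon$.

If Player 2's rule says to wait, then $\hat v(x)=\max_a\hat Q(x,(a,0))$. If it says to act, then $\hat Q(x,(0,b))\le\hat v(x)+4\varepsilon$. In both cases the executed move satisfies $\hat Q(x,d)-4\varepsilon\iota(d)\le\hat v(x)$, and the same argument applies with the players exchanged. ∎
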